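\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Iq}{\mathrm{I}^q}
\newcommand{\Dq}{{}^{C}\mathrm{D}^q}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp solvability conditions for nonlocal fractional differential quasi-variational inequalities in Hilbert spaces with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract}. This paper studies a Caputo equation with a nonlocal initial condition, coupled with a strongly pseudomonotone quasi-variational inequality in Hilbert spaces. We determine exactly which values of the structural constants make every such system uniquely solvable. The criterion consists of two inequalities. The first is $l_K<\min\{1,\eta_G/l_G\}$, which extends the condition of Nesterov and Scrimali from strongly monotone operators to operators that are only strongly pseudomonotone on each constraint set. The second tests the nonlocal term on one Mittag-Leffler function, whose rate involves the best Lipschitz constant of the control with respect to the state. We compute this constant. The result improves the main theorem of Wu, Chen, Zhang, Zeng, Huang and Xiao and corrects its nonlocal hypothesis. It also admits state-dependent constraints and one-sided Lipschitz dynamics. Finally, we prove optimal Hyers-Ulam estimates and treat a multi-agent optimization problem and a price control problem.

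\noindent\hrulefill

\section{Introduction}

A differential variational inequality is a differential equation whose control solves a variational inequality at each instant. The systematic study of such systems began with Pang and Stewart \cite{PS}. Ke et al.\ \cite{KLO} considered systems of fractional order, and Loi and Vu \cite{LV} studied uniqueness and Hyers-Ulam stability under nonlocal conditions. Recently, Wu et al.\ \cite{Wu} combined a fractional derivative, a nonlocal condition and a quasi-variational inequality (QVI) in a single model.

The solvability of such a model rests on that of the QVI. Let its operator have Lipschitz constant $l_G$ and modulus $\eta_G$, and let the projection onto the constraint set depend on the unknown with Lipschitz constant $l_K$. For \emph{strongly monotone} operators, a theorem of Noor and Oettli \cite{NO} gives unique solvability when $l_K<1-\sqrt{1-\eta_G^2/l_G^2}$. Nesterov and Scrimali \cite{NS} relaxed this to $l_K<\eta_G/l_G$, and their result remains the basis of recent work such as \cite{JSS}. Wachsmuth \cite{Wa} showed that this bound is sharp, and improved it for gradients of convex functions on translates of a fixed set. \emph{Strongly pseudomonotone} QVIs were studied by Nguyen and Qin \cite{NQ}. Following their method, Wu et al.\ \cite[Lemma 3.2 and Theorem 3.1]{Wu} require
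\begin{equation}\label{old}
L:=2\frac{l_K^2}{\eta_G^2}\Big(l_G\sqrt{4l_G^2+2\eta_G^2}+2l_G^2+\eta_G^2\Big)<1,
\end{equation}
which forces $l_K<\eta_G/(2\sqrt2\,l_G)$. Their condition for the QVI at a fixed parameter \cite[Lemma 3.1]{Wu} still forces $l_K<\eta_G/(2l_G)$. We know of no earlier result that closes the gap between the two classes of operators. There is an obstacle to doing so: the comparison of two variational inequalities behind the strongly monotone result is false under the hypotheses of \cite{Wu} (see Remark \ref{twosets}).

In this paper we close the gap and settle the solvability question for the following nonlocal fractional differential quasi-variational inequality (NFDQVI):
\begin{equation}\label{P}
\left\{
\begin{array}{l}
\Dq x(s)=f(s,x(s))+g(s,x(s),u(s)),\quad s\in I,\\
u(s)\in \mathrm{SOL}\big(K(s,x(s),\cdot),G(s,x(s),\cdot)\big),\quad s\in I,\\
x(0)=x_0+\psi(x).
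\end{array}\right.
\end{equation}
Here $I=[0,T]$, $\Dq$ is the Caputo derivative of order $q\in(0,1]$, $\cH_1,\cH_2$ are real Hilbert spaces, and $\Omega\subset\cH_2$ is nonempty, closed and convex. The data are $x_0\in\cH_1$, $f:I\times\cH_1\to\cH_1$, $g:I\times\cH_1\times\Omega\to\cH_1$, $G:I\times\cH_1\times\Omega\to\cH_2$, $\psi:C(I,\cH_1)\to\cH_1$, and a map $K:I\times\cH_1\times\Omega\to2^\Omega$ with nonempty closed convex values. The set $\mathrm{SOL}(K(s,x,\cdot),G(s,x,\cdot))$ consists of the points $u\in\Omega$ such that
\begin{equation}\label{QVI}
u\in K(s,x,u),\qquad \ip{G(s,x,u)}{v-u}\ge0\quad\forall\,v\in K(s,x,u).
\end{equation}
Three special cases are worth recording.
\begin{itemize}
\item[(i)] If $K$ does not depend on $(s,x)$, then \eqref{P} is the system of \cite{Wu}.
\item[(ii)] If $q=1$, $\psi=0$, $K$ is constant and the spaces are Euclidean, then \eqref{P} is an initial value problem of the kind studied in \cite{PS}.
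\item[(iii)] If $x_0=0$ and $\psi(x)=\pm x(T)$, we obtain the boundary conditions $x(0)=\pm x(T)$, which the hypotheses of \cite{Wu} exclude.
\end{itemize}

We make three contributions. First, we prove that \eqref{QVI} is uniquely solvable whenever $l_K<\min\{1,\eta_G/l_G\}$, and we find the best Lipschitz constant $\Lambda$ of its solution with respect to $x$. The proof differentiates the solution along a path of problems. It uses the fact that, near a solution and in nearly critical directions, strong pseudomonotonicity implies strong monotonicity up to a third-order error. Second, we give a necessary and sufficient condition on the constants for all systems \eqref{P} with those constants to be uniquely solvable (Theorem \ref{main}). Under the hypotheses of \cite{Wu}, with $\eta_G\le l_G$, it reads
\[
l_K<\frac{\eta_G}{l_G}\quad\text{and}\quad l_\psi\max_{s\in I}e^{-\gamma s}\E_q\big((l_f+l_g+l_g\Lambda)s^q\big)<1,
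\qquad
\Lambda=\frac{l_G}{\eta_G\sqrt{1-l_K^2}-l_K\sqrt{l_G^2-\eta_G^2}}.
\]
The assumption $l_\psi<1$ printed in \cite{Wu} is not sufficient, and our criterion covers every case in which the proof given there is valid (Remarks \ref{cmp1} and \ref{cmp2}). Third, we obtain Hyers-Ulam estimates that allow an error in the nonlocal condition and cannot be improved at any time $s$.

Section 2 collects the tools we need. Section 3 proves the solvability criterion and Section 4 the stability estimates. Section 5 contains the two applications, and Section 6 concludes.

\section{Preliminaries}

Let $\cH$ be a real Hilbert space and $\R_+=[0,\infty)$. For nonempty closed convex sets $C,C'\subset\cH$, let $P_C$ be the metric projection onto $C$ and put
\[
d(C,C')=\sup_{\varpi\in\cH}\|P_C[\varpi]-P_{C'}[\varpi]\|\in[0,\infty].
\]
Recall that $z=P_C[\varpi]$ if and only if $z\in C$ and $\ip{z-\varpi}{v-z}\ge0$ for all $v\in C$. We write $\mathrm{VI}(C,F)$ for the problem of finding $u\in C$ with $\ip{F(u)}{v-u}\ge0$ for all $v\in C$.

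The Mittag-Leffler functions are $\E_{q,r}(z)=\sum_{k\ge0}z^k/\Gamma(qk+r)$ and $\E_q=\E_{q,1}$. For $M\in\R$ and $h\in C(I,\cH)$ set
\[
e_M(s)=\E_q(Ms^q),\qquad (\cR_Mh)(s)=\int_0^s(s-\zeta)^{q-1}\E_{q,q}\big(M(s-\zeta)^q\big)h(\zeta)\,d\zeta .
\]
Then $\Iq:=\cR_0$ is the Riemann-Liouville integral. By Pollard's theorem \cite{Po}, $t\mapsto\E_q(-t)$ is completely monotone on $\R_+$. Hence $\E_q$ and $\E_{q,q}=q\E_q'$ are nonnegative on $\R$. In particular, $e_M\ge0$ and $\cR_M$ preserves the order of real functions.

\begin{definition}
Let $\eta>0$. A map $F$ is $\eta$-strongly pseudomonotone on $C$ if, for all $v,w\in C$,
\[
\ip{F(w)}{v-w}\ge0\quad\Rightarrow\quad\ip{F(v)}{v-w}\ge\eta\|v-w\|^2 .
\]
\end{definition}

\begin{definition}
A seminorm $\Psi$ on $C(I,\R)$ is monotone if $|y_1|\le|y_2|$ on $I$ implies $\Psi(y_1)\le\Psi(y_2)$.
\end{definition}

Examples are $\int_0^T|y(s)|ds$, $\sum_i|\iota_i||y(t_i)|$ and the Bielecki norm $\|y\|_{\mathcal B}=\max_{s\in I}e^{-\gamma s}|y(s)|$ with $\gamma>0$. As in \cite{Wu}, solutions are understood in the integral sense.

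\begin{definition}\label{sol}
Let $\varphi\in C(I,\R_+)$ and $\delta\ge0$. A pair $(z,\upsilon)\in C(I,\cH_1)\times C(I,\Omega)$ is a $(\varphi,\delta)$-solution of \eqref{P} if $\upsilon(s)\in\mathrm{SOL}(K(s,z(s),\cdot),G(s,z(s),\cdot))$ on $I$, $\|z(0)-x_0-\psi(z)\|\le\delta$, and
\[
z=z(0)+\Iq\big[f(\cdot,z)+g(\cdot,z,\upsilon)+h\big]
\]
for some $h\in C(I,\cH_1)$ with $\|h(s)\|\le\varphi(s)$ on $I$. A solution of \eqref{P} is a $(0,0)$-solution.
\end{definition}

\begin{lemma}\label{KVK}\cite[Theorem 2.1]{KVK}
If $C\subset\cH$ is nonempty, closed and convex and $F:C\to\cH$ is continuous and strongly pseudomonotone, then $\mathrm{VI}(C,F)$ has exactly one solution.
\end{lemma}

\begin{lemma}\label{picard}
Let $F:I\times\cH\to\cH$ be continuous, and Lipschitz in its second argument uniformly on $I$. For each $c\in\cH$ the equation $y=c+\Iq F(\cdot,y)$ has exactly one continuous solution. If $F(s,y)=My+h(s)$, this solution is $e_Mc+\cR_Mh$.
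\end{lemma}

This is classical (see \cite{Di} for the scalar case). If $\ell$ is the Lipschitz constant of $F$, the $n$-th iterate of the Picard map has Lipschitz constant at most $(\ell T^q)^n/\Gamma(nq+1)$, which tends to $0$. The formula in the linear case is the sum of the Neumann series.

The next estimate is of a known type; see Diethelm and Tuan \cite{DT} for scalar equations. We prove the version we need by the shift familiar from the theory of accretive operators.

\begin{lemma}\label{comp}
Let $y,k,h\in C(I,\cH)$ satisfy $y=y(0)+\Iq(k+h)$. Suppose that $\|k\|\le\ell\|y\|$, $\ip{k}{y}\le M\|y\|^2$ and $\|h\|\le\varphi$ on $I$, where $\ell\ge0$, $M\in\R$ and $\varphi\in C(I,\R_+)$. Then
\[
\|y(s)\|\le\|y(0)\|e_M(s)+(\cR_M\varphi)(s),\quad s\in I.
\]
\end{lemma}

\begin{proof}
Let $\omega>2|M|$ and $\kappa=\sqrt{\omega^2+2\omega M+\ell^2}$, so that $\|k+\omega y\|\le\kappa\|y\|$. Lemma \ref{picard} gives $y=e_{-\omega}y(0)+\cR_{-\omega}(k+\omega y+h)$, and hence
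\[
\|y\|\le\|y(0)\|e_{-\omega}+\cR_{-\omega}(\kappa\|y\|+\varphi)\quad\text{on }I.
\]
By the same lemma, $w=\|y(0)\|e_{\kappa-\omega}+\cR_{\kappa-\omega}\varphi$ satisfies $w=\|y(0)\|e_{-\omega}+\cR_{-\omega}(\kappa w+\varphi)$. Thus $D=\max\{\|y\|-w,0\}$ satisfies $D\le\kappa\cR_{-\omega}D\le c\,\Iq D$ for some constant $c$. Iterating gives $D\le (cT^q)^n\max_I D/\Gamma(nq+1)$ for all $n$, so $D=0$ and $\|y\|\le w$. Now let $\omega\to\infty$ and use $\kappa-\omega\to M$.
\end{proof}

\begin{remark}\label{scalar}
If $\chi:\R_+\to\R_+$ is a contraction with fixed point $r^*$, then $r-\chi(r)$ is strictly increasing. Therefore $r\le\chi(r)$ implies $r\le r^*$.
\end{remark}

\section{The unique solvability of NFDQVI}

Fix $q$, $T$, constants $l_G,\eta_G>0$, $l_K,m_K,l_g\ge0$, $\mu_f\in\R$, and a monotone seminorm $\Psi$. We work with the following hypotheses, each required for all values of the variables involved.
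\begin{enumerate}
\item[(H$_1$)] $G(\cdot,x,u)$ is continuous, $G(s,x,\cdot)$ is $\eta_G$-strongly pseudomonotone on each set $K(s,x,w)$, $w\in\Omega$, and
\[\|G(s,x_1,u_1)-G(s,x_2,u_2)\|\le l_G(\|x_1-x_2\|+\|u_1-u_2\|).\]
\item[(H$_2$)] The map $s\mapsto P_{K(s,x,u)}[\varpi]$ is continuous, and
\[d\big(K(s,x_1,u_1),K(s,x_2,u_2)\big)\le m_K\|x_1-x_2\|+l_K\|u_1-u_2\|.\]
\item[(H$_3$)] $g$ is continuous and $\|g(s,x_1,u_1)-g(s,x_2,u_2)\|\le l_g(\|x_1-x_2\|+\|u_1-u_2\|)$.
\item[(H$_4$)] $f$ is continuous, $f(s,\cdot)$ is Lipschitz on bounded sets uniformly in $s$, and
\[\ip{f(s,x_1)-f(s,x_2)}{x_1-x_2}\le\mu_f\|x_1-x_2\|^2.\]
\item[(H$_5$)] $\|\psi(y_1)-\psi(y_2)\|\le\Psi\big(\|y_1(\cdot)-y_2(\cdot)\|\big)$.
\end{enumerate}

\begin{remark}\label{hyp}
The five hypotheses of \cite{Wu} imply these with $m_K=0$, $\mu_f=l_f$ and $\Psi=l_\psi\|\cdot\|_{\mathcal B}$. There $l_f$ is a global Lipschitz constant of $f(s,\cdot)$, $l_\psi$ is a Lipschitz constant of $\psi$ in the Bielecki norm, and $G$ is also Lipschitz in $s$.
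\end{remark}

Put $\theta=\min\{1,\eta_G/l_G\}$ and $\beta=\arcsin\theta\in(0,\pi/2]$. For $a,b\ge0$ define
\begin{equation}\label{N}
N(a,b)=\begin{cases}\dfrac{\sqrt{a^2+2ab\cos\beta+b^2}}{\sin\beta},&\eta_G\le l_G,\\[2mm] b,&\eta_G>l_G.\end{cases}
\end{equation}
The second case is degenerate, but (H$_1$) allows it: consider a nonzero constant operator on a short interval of $\R$. The function $N$ is positively homogeneous, $N(0,b)=b/\theta$, and $N(a,\cdot)$ is $(1/\theta)$-Lipschitz, because the square root equals $|a+be^{i\beta}|$. So if $l_K<\theta$, there are unique numbers $\Lambda\ge0$ and $M\in\R$ with
\begin{equation}\label{Lam}
\Lambda=N(1,m_K+l_K\Lambda),\qquad M=\mu_f+l_g(1+\Lambda).
\end{equation}
If $\eta_G>l_G$, then $\Lambda=m_K/(1-l_K)$. Otherwise $\Lambda$ is the positive root of a quadratic equation, and for $m_K=0$ it equals
\begin{equation}\label{Lam0}
\Lambda=\frac{l_G}{\eta_G\sqrt{1-l_K^2}-l_K\sqrt{l_G^2-\eta_G^2}}=\frac1{\sin(\beta-\arcsin l_K)}.
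\end{equation}

We first study the QVI \eqref{QVI}. The following lemma projects one point onto two sets, a device taken from \cite{NS,NQ,Wu}.

\begin{lemma}\label{rough}
Let $C,C'\subset\Omega$ be nonempty, closed and convex.
\begin{itemize}
\item[(i)] If $d(C,C')\le\delta<\infty$ and $u$ minimizes $\ip{p}{\cdot}$ on $C$, then some minimizer $z$ of $\ip{p}{\cdot}$ on $C'$ satisfies $\|z-u\|\le\delta$.
\item[(ii)] Let $F,F':\Omega\to\cH_2$, where $F'$ is $l_G$-Lipschitz on $\Omega$ and $\eta_G$-strongly pseudomonotone on $C'$. Let $u$ solve $\mathrm{VI}(C,F)$, let $u'$ solve $\mathrm{VI}(C',F')$, and put $\varpi=u-F(u)$. Then
\[
\|u'-u\|\le\Big(1+\frac{l_G+1}{\eta_G}\Big)\|P_{C'}[\varpi]-P_C[\varpi]\|+\frac1{\eta_G}\|F'(u)-F(u)\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) For every $n\ge1$ we have $u=P_C[u-np]$. Hence $z_n=P_{C'}[u-np]$ satisfies $\|z_n-u\|\le\delta$, and
\[
\ip{p}{v-z_n}\ge-\tfrac1n\ip{z_n-u}{v-z_n}\ge-\tfrac{\delta}{n}(\|v-u\|+\delta)\quad\forall\,v\in C'.
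\]
Any weak cluster point $z$ of the bounded sequence $(z_n)$ has the required properties.

(ii) We have $u=P_C[\varpi]$. Put $z=P_{C'}[\varpi]$. Then $\ip{z-u+F(u)}{z-u'}\le0$ and $\ip{F'(u')}{z-u'}\ge0$, so
\[
\eta_G\|z-u'\|^2\le\ip{F'(z)}{z-u'}\le\ip{F'(z)-F(u)-(z-u)}{z-u'}.
\]
Thus $\eta_G\|z-u'\|\le(l_G+1)\|z-u\|+\|F'(u)-F(u)\|$, and the triangle inequality finishes the proof.
\end{proof}

The next lemma recovers strong monotonicity near a solution, with the same modulus, in the directions that will matter.

\begin{lemma}\label{hidden}
Let $F$ be $l_G$-Lipschitz and $\eta_G$-strongly pseudomonotone on a closed convex set $C$, and let $u$ solve $\mathrm{VI}(C,F)$. Suppose that $h_n\downarrow0$ and that $z_n\in C$ satisfy $\|z_n-u\|=O(h_n)$ and $c_n:=\ip{F(u)}{z_n-u}=O(h_n^2)$. Then
\begin{equation}\label{hid}
\ip{F(z_n)-F(u)}{z_n-u}\ge\eta_G\|z_n-u\|^2-O(h_n^3).
\end{equation}
\end{lemma}

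\begin{proof}
If $\ip{F(u)}{y-u}=0$ for all $y\in C$, then $c_n=0$ and strong pseudomonotonicity gives \eqref{hid} with no error term.

Otherwise fix $y\in C$ with $b:=\ip{F(u)}{y-u}>0$. For $\tau\in[0,1]$ put $w(\tau)=u+\tau(y-u)\in C$ and $\chi_n(\tau)=\ip{F(w(\tau))}{z_n-w(\tau)}$. Then $\chi_n$ is continuous, $\chi_n(0)=c_n\ge0$, and
\[
\chi_n(\tau)\le c_n-\tau b+\tau\,l_G\|y-u\|\big(\|z_n-u\|+\tau\|y-u\|\big).
\]
Take $\tau=2c_n/b$. For large $n$ we have $\tau\le1$ and the last term is at most $\tau b/2$, so $\chi_n(2c_n/b)\le0$. Hence $\chi_n(\tau_n)=0$ for some $\tau_n\in[0,2c_n/b]$. The point $w_n=w(\tau_n)$ satisfies $\|w_n-u\|=O(h_n^2)$ and $\ip{F(w_n)}{z_n-w_n}=0$. Strong pseudomonotonicity now gives
\[
\ip{F(z_n)-F(w_n)}{z_n-w_n}=\ip{F(z_n)}{z_n-w_n}\ge\eta_G\|z_n-w_n\|^2 .
\]
The vectors $F(z_n)-F(w_n)$ and $z_n-w_n$ are $O(h_n)$, and each changes by $O(h_n^2)$ when $w_n$ is replaced by $u$. This proves \eqref{hid}.
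\end{proof}

We can now prove the key estimate.

\begin{lemma}\label{path}
Let $a,b\ge0$. For $t\in[0,1]$ let $C_t\subset\Omega$ be nonempty, closed and convex, and let $F_t:\Omega\to\cH_2$ be $\eta_G$-strongly pseudomonotone on $C_t$. Assume that
\[
\|F_t(v)-F_{t'}(v')\|\le l_G(a|t-t'|+\|v-v'\|),\qquad d(C_t,C_{t'})\le b|t-t'|
\]
for all $t,t'\in[0,1]$ and $v,v'\in\Omega$. Then the solutions $u_t$ of $\mathrm{VI}(C_t,F_t)$ satisfy $\|u_1-u_0\|\le N(a,b)$.
\end{lemma}

\begin{proof}
By Lemmas \ref{KVK} and \ref{rough}(ii), the curves $u_t$ and $p_t=F_t(u_t)$ are well defined and Lipschitz. A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative. It therefore suffices to fix $t\in(0,1)$ at which both derivatives $\dot u$ and $\dot p$ exist and to prove that $R:=\|\dot u\|\le N(a,b)$.

\textbf{Step 1.} We construct test points in $C_t$.

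Let $h_n\downarrow0$ with $t+h_n\le1$. The point $u_{t+h_n}$ minimizes $\ip{p_{t+h_n}}{\cdot}$ on $C_{t+h_n}$. By Lemma \ref{rough}(i), the same functional has a minimizer $z_n$ on $C_t$ with $\|z_n-u_{t+h_n}\|\le bh_n$. The vectors $v_n=(z_n-u_t)/h_n$ satisfy
\begin{equation}\label{ball}
\|v_n-\dot u\|\le b+o(1),
\end{equation}
so they are bounded. Moreover $\ip{p_{t+h_n}}{v_n}\le0\le\ip{p_t}{v_n}$, whence
\[
0\le\ip{p_t}{v_n}\le-\ip{p_{t+h_n}-p_t}{v_n}.
\]
It follows that
\begin{equation}\label{crit}
\ip{p_t}{z_n-u_t}=O(h_n^2),\qquad \ip{\dot p}{v_n}\le o(1).
\end{equation}

\textbf{Step 2.} We show that, for each fixed $\lambda\ge0$,
\begin{equation}\label{key}
\eta_G\|v_n\|^2\le l_G\big(\lambda a+\|v_n-\lambda\dot u\|\big)\|v_n\|+o(1).
\end{equation}

By the first relation in \eqref{crit}, Lemma \ref{hidden} applies to $F_t$ on $C_t$. Using also the second relation, we get
\begin{align*}
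\eta_G\|v_n\|^2&\le h_n^{-1}\ip{F_t(z_n)-p_t}{v_n}+o(1)\\
&=h_n^{-1}\ip{F_t(z_n)-p_{t+\lambda h_n}}{v_n}+\lambda\ip{\dot p}{v_n}+o(1)\\
&\le l_G\big(\lambda a+h_n^{-1}\|z_n-u_{t+\lambda h_n}\|\big)\|v_n\|+o(1).
\end{align*}
Since $h_n^{-1}(z_n-u_{t+\lambda h_n})=v_n-\lambda\dot u+o(1)$, this is \eqref{key}.

\textbf{Step 3.} We choose $\lambda$.

If $\eta_G>l_G$, then \eqref{key} with $\lambda=0$ gives $v_n\to0$, and \eqref{ball} gives $R\le b=N(a,b)$.

Let $\eta_G\le l_G$. Since $N(a,b)\ge\max\{a,b\}$, we may assume $R>\max\{a,b\}$. By \eqref{ball}, along a subsequence $\|v_n\|\to r>0$ and $\ip{v_n}{\dot u}\to rR\cos\phi$ with $\phi\in[0,\pi]$. Then
\[
(r-R\cos\phi)^2+R^2\sin^2\phi=r^2-2rR\cos\phi+R^2\le b^2<R^2 .
\]
Thus $\phi<\pi/2$ and $\sin\phi\le b/R$. Put $\alpha=\arcsin(a/R)\in[0,\pi/2)$. Take $\lambda=\rho r/R$ in \eqref{key}, pass to the limit and divide by $l_Gr^2$. This gives
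\begin{equation}\label{trig}
\sin\beta\le\rho\sin\alpha+\sqrt{(\rho-\cos\phi)^2+\sin^2\phi}\qquad\forall\,\rho\ge0.
\end{equation}
Suppose that $\alpha+\phi<\beta$, and take $\rho=\cos(\alpha+\phi)/\cos\alpha>0$. Then $\rho-\cos\phi=-\tan\alpha\sin\phi$, so the right side of \eqref{trig} equals
\[
\frac{\cos(\alpha+\phi)\sin\alpha+\sin\phi}{\cos\alpha}=\sin(\alpha+\phi)<\sin\beta,
\]
a contradiction. Hence $\beta=\alpha'+\phi'$ for some $\alpha'\in[0,\alpha]$ and $\phi'\in[0,\phi]$. Therefore
\[
\sin^2\beta=\sin^2\alpha'+2\sin\alpha'\sin\phi'\cos\beta+\sin^2\phi'\le\frac{a^2+2ab\cos\beta+b^2}{R^2},
\]
that is, $R\le N(a,b)$.
\end{proof}

\begin{remark}\label{twosets}
For one strongly monotone operator and two sets $C,C'$, the two solutions are at distance at most $(l_G/\eta_G)d(C,C')$. This is the estimate behind \cite{NS}. It fails if the operator is only strongly pseudomonotone on each of the two sets. Indeed, let $F(v)=v$ for $v\le1$, $F(v)=2-v$ on $[1,3]$ and $F(v)=v-4$ for $v\ge3$, and take $C=[0,1]$, $C'=[3,4]$. Then $l_G=\eta_G=1$ and $d(C,C')=3$, but the solutions are $0$ and $4$. So the intermediate problems in Lemma \ref{path} are essential. For \eqref{QVI} they are supplied by the convexity of $\Omega$.
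\end{remark}

\begin{lemma}\label{U}
Let (H$_1$) and (H$_2$) hold with $l_K<\theta$. Then \eqref{QVI} has exactly one solution $U(s,x)$ for each $(s,x)\in I\times\cH_1$. The map $U$ is continuous, and
\begin{equation}\label{ULip}
\|U(s,x_1)-U(s,x_2)\|\le\Lambda\|x_1-x_2\|.
\end{equation}
\end{lemma}

\begin{proof}
For $w\in\Omega$ let $\Phi(s,x,w)\in\Omega$ be the solution of $\mathrm{VI}(K(s,x,w),G(s,x,\cdot))$. Applying Lemma \ref{path} along the segment from $(x_1,w_1)$ to $(x_2,w_2)$ in $\cH_1\times\Omega$, we obtain
\begin{equation}\label{Phi}
\|\Phi(s,x_1,w_1)-\Phi(s,x_2,w_2)\|\le N\big(\|x_1-x_2\|,\;m_K\|x_1-x_2\|+l_K\|w_1-w_2\|\big).
\end{equation}
In particular, $\Phi(s,x,\cdot)$ is a contraction of $\Omega$ with constant $l_K/\theta$. Its fixed points are exactly the solutions of \eqref{QVI}, so $U$ is well defined.

Let $x_1\ne x_2$, $w_i=U(s,x_i)$ and $r=\|w_1-w_2\|/\|x_1-x_2\|$. Then \eqref{Phi} gives $r\le N(1,m_K+l_Kr)$, and $r\le\Lambda$ by Remark \ref{scalar}.

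Finally, fix $(s,x)$ and let $u=U(s,x)$. The contraction property gives
\[
(1-l_K/\theta)\|U(s',x)-u\|\le\|\Phi(s',x,u)-\Phi(s,x,u)\|.
\]
The right side tends to $0$ as $s'\to s$, by Lemma \ref{rough}(ii) with $\varpi=u-G(s,x,u)$ and the continuity in (H$_1$) and (H$_2$). Together with \eqref{ULip}, this shows that $U$ is continuous.
\end{proof}

The constants $\Lambda$ and $M$ are attained. The construction uses a rotation and a moving line, as in Wachsmuth's example \cite[Theorem 3.6]{Wa}. Put
\[
Q=\begin{pmatrix}\sin\beta&-\cos\beta\\ \cos\beta&\sin\beta\end{pmatrix}.
\]
If $\eta_G\le l_G$, then $l_GQ$ is $l_G$-Lipschitz and $\eta_G$-strongly monotone on $\R^2$.

\begin{lemma}\label{ext}
Let $l_K<\theta$. There are data satisfying (H$_1$)--(H$_4$), with $\cH_1=\R$, such that $U(s,x)=xu^*$ with $\|u^*\|=\Lambda$, and $f(s,x)+g(s,x,U(s,x))=Mx$.
\end{lemma}

\begin{proof}
Suppose first that $\eta_G\le l_G$. Let $\Omega=\cH_2=\R^2$, $b=m_K+l_K\Lambda$ and $u^*=\big((1+b\cos\beta)/\sin\beta,\;b\big)$. Then $\|u^*\|=N(1,b)=\Lambda>0$, and the first component of $Qu^*$ is $1$. With $\nu=u^*/\Lambda$, set
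\[
G(s,x,u)=l_G\big(Qu-(x,0)\big),\qquad K(s,x,w)=\{v\in\R^2:\ v_2=m_Kx+l_K\ip{\nu}{w}\}.
\]
Hypotheses (H$_1$) and (H$_2$) hold. We have $xu^*\in K(s,x,xu^*)$, and $G(s,x,xu^*)$ is orthogonal to this horizontal line. Hence $U(s,x)=xu^*$.

If $\eta_G>l_G$, let $\Omega=\cH_2=\R$, $G=0$, $K(s,x,w)=\{m_Kx+l_Kw\}$, $u^*=\Lambda$ and $\nu=1$. Again (H$_1$) and (H$_2$) hold and $U(s,x)=xu^*$.

In both cases take $f(s,x)=\mu_fx$ and $g(s,x,u)=l_g(x+\ip{\nu}{u})$.
\end{proof}

Call a system \eqref{P} \emph{admissible} if it satisfies (H$_1$)--(H$_5$) with the constants and the seminorm fixed above. The spaces and the data are otherwise arbitrary. Our main result is the following.

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{itemize}
\item[(a)] We have
\begin{equation}\label{cond}
l_K<\min\Big\{1,\frac{\eta_G}{l_G}\Big\}\qquad\text{and}\qquad\sigma:=\Psi(e_M)<1,
\end{equation}
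where $e_M(s)=\E_q(Ms^q)$ and $M$ is given by \eqref{Lam}.
\item[(b)] Every admissible NFDQVI has exactly one solution.
\item[(c)] Every admissible NFDQVI has at least one solution.
\item[(d)] Every admissible NFDQVI has at most one solution.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (c) and (d). Steps 1 and 2 show that (a) implies (b). Steps 3 and 4 show that (c) and (d) both fail when (a) fails.

\textbf{Step 1.} Assuming (a), we solve the Cauchy problem.

Put $F(s,x)=f(s,x)+g(s,x,U(s,x))$. By Lemma \ref{U}, $F$ is continuous and Lipschitz in $x$ on bounded sets uniformly in $s$, and
\begin{equation}\label{one}
\ip{F(s,x_1)-F(s,x_2)}{x_1-x_2}\le M\|x_1-x_2\|^2.
\end{equation}
Let $c\in\cH_1$, and let $\pi_r$ be the projection onto the closed ball of radius $r$ about $0$. By Lemma \ref{picard}, the equation $x=c+\Iq F(\cdot,\pi_rx)$ has a continuous solution. Every $\xi\in\cH_1$ equals $\tau\pi_r\xi$ for some $\tau\ge1$. So, with $M_+=\max\{M,0\}$,
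\[
\ip{F(s,\pi_r\xi)-F(s,0)}{\xi}\le\tau M\|\pi_r\xi\|^2\le M_+\|\xi\|^2 .
\]
Lemma \ref{comp}, with $k=F(\cdot,\pi_rx)-F(\cdot,0)$ and $h=F(\cdot,0)$, yields $\|x\|\le\|c\|e_{M_+}+\cR_{M_+}\|F(\cdot,0)\|$ on $I$. This bound does not depend on $r$. Taking $r$ large, we obtain a solution $x_c$ of $x=c+\Iq F(\cdot,x)$.

Continuous solutions are bounded, so \eqref{one} and Lemma \ref{comp} apply to the difference of any two of them. Hence $x_c$ is unique and
\begin{equation}\label{flow}
\|x_c(s)-x_{c'}(s)\|\le\|c-c'\|e_M(s),\quad s\in I.
\end{equation}

\textbf{Step 2.} We solve the nonlocal condition by the classical shooting argument.

By Lemma \ref{U}, the solutions of \eqref{P} are exactly the pairs $(x_c,U(\cdot,x_c(\cdot)))$ for which $c=x_0+\psi(x_c)$. By (H$_5$), \eqref{flow} and the monotonicity of $\Psi$,
\[
\|\psi(x_c)-\psi(x_{c'})\|\le\Psi(\|c-c'\|e_M)=\sigma\|c-c'\|.
\]
Since $\sigma<1$, there is exactly one such $c$.

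\textbf{Step 3.} Suppose that $l_K\ge\theta$.

Take $\cH_1=\R$, $f(s,x)=\mu_fx$, $g=0$, $\psi=0$, $x_0=0$, and let $c\in\{0,1\}$. If $\eta_G\le l_G$, we use a form of the example in \cite[Theorem 3.6]{Wa}. Let $\Omega=\R^2$, $\nu=(\cos\beta,\sin\beta)$, $G(s,x,u)=l_GQu$ and
\[
K(s,x,w)=\{v\in\R^2:\ v_2=\theta\ip{\nu}{w}+c\}.
\]
The solutions of \eqref{QVI} are the points $\tau\nu$, $\tau\in\R$, with $\tau\theta=\tau\theta+c$. If $\eta_G>l_G$, take $\Omega=\R$, $G=0$ and $K(s,x,w)=\{w+c\}$. In both cases the system is admissible. It has no solution for $c=1$ and infinitely many for $c=0$.

\textbf{Step 4.} Suppose that $l_K<\theta$ and $\sigma\ge1$.

By the Hahn-Banach theorem there is a linear functional $\ell$ on $C(I,\R)$ with $\ell(e_M)=\sigma$ and $|\ell(y)|\le\Psi(y)=\Psi(|y|)$ for all $y$. Take the data of Lemma \ref{ext} and $\psi=\ell/\sigma$, which satisfies (H$_5$). The solutions of \eqref{P} are the pairs $(ce_M,ce_Mu^*)$ with $c=x_0+c$. There are none for $x_0=1$ and infinitely many for $x_0=0$.
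\end{proof}

\begin{corollary}\label{bie}
Let the five hypotheses of \cite{Wu} hold (see Remark \ref{hyp}), and define $\Lambda$ and $M$ by \eqref{Lam} with $m_K=0$ and $\mu_f=l_f$. Then the NFDQVI is uniquely solvable provided that
\begin{equation}\label{condB}
l_K<\theta\qquad\text{and}\qquad l_\psi\max_{s\in I}e^{-\gamma s}\E_q(Ms^q)<1.
\end{equation}
If \eqref{condB} fails, then some system satisfying those hypotheses with the same constants has no solution, and another has infinitely many.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\Psi=l_\psi\|\cdot\|_{\mathcal B}$. In the examples of Steps 3 and 4 the data do not depend on $s$, $K$ does not depend on $x$, and $f(s,x)=l_fx$. Hence they satisfy the hypotheses of \cite{Wu}.
\end{proof}

\begin{corollary}
Let (H$_1$)--(H$_4$) hold with $l_K<\theta$ and $M<0$. Then \eqref{P} is uniquely solvable for $\psi(x)=\pm x(T)$.
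\end{corollary}

\begin{proof}
Take $\Psi(y)=|y(T)|$. Since $\E_q$ is nondecreasing and $\E_q'(0)>0$, we have $\sigma=\E_q(MT^q)<1$.
\end{proof}

\begin{remark}\label{cmp1}
Condition \eqref{old} implies $l_K<\eta_G/\sqrt{8l_G^2+2\eta_G^2}<\theta$. So for $\eta_G\le l_G$ the permitted range of $l_K$ is enlarged by a factor greater than $2\sqrt2$. The Lipschitz constant of $U$ obtained in \cite[Lemma 3.2]{Wu} is
\[
\Lambda_0=\Big(\frac{2l_G(r+l_G)^2}{\eta_G^2\,r\,(1-L)}\Big)^{1/2}\ge\frac{2\sqrt2\,l_G}{\eta_G},\qquad r=\sqrt{l_G^2+\eta_G^2/2}.
\]
Under \eqref{old} and with $m_K=0$, we have $\Lambda\le1/(\theta-l_K)<2l_G/\eta_G$ if $\eta_G\le l_G$, and $\Lambda=0$ otherwise. Thus $\Lambda<\Lambda_0$.
\end{remark}

\begin{remark}\label{cmp2}
Theorem 3.1 of \cite{Wu} assumes only $l_\psi<1$, for a given $\gamma$. Its proof then increases $\gamma$, but this changes the norm in which $l_\psi$ is measured. In fact the statement is false as printed. Take $q=T=\gamma=1$, $\cH_1=\cH_2=\Omega=\R$, $G(s,x,u)=u$, $K\equiv[1,2]$, $g=0$ and
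\[
x'=2x,\qquad x(0)=1+\frac{2}{e^2-1}\int_0^1x(s)\,ds .
\]
All its hypotheses hold, with $l_K=0$ and $l_\psi=2/(e+1)<1$. Yet $x(s)=ce^{2s}$ leads to $c=1+c$.

What the proof in \cite{Wu} does establish is unique solvability under \eqref{old} and
\begin{equation}\label{valid}
l_\psi+M_0J<1,\qquad M_0=l_f+l_g(1+\Lambda_0),\quad J=\frac1{\Gamma(q)}\int_0^T\tau^{q-1}e^{-\gamma\tau}d\tau,
\end{equation}
with the same $\gamma$ in $l_\psi$ and in $J$. From $e_M=1+M\Iq e_M$ we get $\|e_M\|_{\mathcal B}\le1+MJ\|e_M\|_{\mathcal B}$. Since $M\le M_0$, condition \eqref{valid} gives $l_\psi\|e_M\|_{\mathcal B}\le l_\psi/(1-MJ)<1$. So Corollary \ref{bie} contains this corrected form of the theorem.
\end{remark}

\section{The Mittag-Leffler-Hyers-Ulam stability of NFDQVI}

The stability results of \cite{Wu} concern approximate solutions that start at the value $x(0)$ of the exact solution. In a nonlocal problem this value is itself unknown. Definition \ref{sol} asks only for a small residual in the nonlocal condition, and the next theorem gives the exact worst-case error.

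\begin{theorem}\label{stab}
Let (H$_1$)--(H$_5$) and \eqref{cond} hold, and let $(x,u)$ be the solution of \eqref{P}. For $\varphi\in C(I,\R_+)$ and $\delta\ge0$, the equation $c^*=\delta+\Psi(c^*e_M+\cR_M\varphi)$ has exactly one solution $c^*\ge0$, and
\[
c^*\le\frac{\delta+\Psi(\cR_M\varphi)}{1-\sigma}.
\]
Put $W=c^*e_M+\cR_M\varphi$. Then every $(\varphi,\delta)$-solution $(z,\upsilon)$ satisfies
\begin{equation}\label{HU}
\|z(s)-x(s)\|\le W(s),\qquad\|\upsilon(s)-u(s)\|\le\Lambda W(s),\qquad s\in I.
\end{equation}
For every $\varphi$ and $\delta$ there are an admissible system and a $(\varphi,\delta)$-solution for which both inequalities are equalities on all of $I$.
\end{theorem}

\begin{proof}
The map $\chi(c)=\delta+\Psi(ce_M+\cR_M\varphi)$ is a contraction of $\R_+$ with constant $\sigma$. This gives the assertions on $c^*$.

By Lemma \ref{U}, $\upsilon(s)=U(s,z(s))$. With $F$ as in \eqref{one}, we therefore have
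\[
z-x=z(0)-x(0)+\Iq[F(\cdot,z)-F(\cdot,x)+h].
\]
Put $c=\|z(0)-x(0)\|$. Lemma \ref{comp} gives
\begin{equation}\label{pre}
\|z(s)-x(s)\|\le ce_M(s)+(\cR_M\varphi)(s).
\end{equation}
Hence $c\le\delta+\|\psi(z)-\psi(x)\|\le\chi(c)$, and $c\le c^*$ by Remark \ref{scalar}. Now \eqref{pre} and \eqref{ULip} prove \eqref{HU}.

For the last assertion take the data of Lemma \ref{ext} and $x_0=0$. By the Hahn-Banach theorem, choose a linear functional $\psi$ with $|\psi|\le\Psi$ and $\psi(W)=\Psi(W)$. The solution of \eqref{P} is $(0,0)$. We have $W=c^*+\Iq(MW+\varphi)$ and $W(0)-\psi(W)=\delta$. So $(W,Wu^*)$ is a $(\varphi,\delta)$-solution, and it gives equality in \eqref{HU}.
\end{proof}

\begin{corollary}
In Theorem \ref{stab}, suppose that $z(0)=x(0)$. Then $\|z-x\|\le\cR_M\varphi$ on $I$. If $\varphi$ is also nondecreasing, then
\[
\|z(s)-x(s)\|\le\varphi(s)\,s^q\,\E_{q,q+1}(Ms^q)\le T^q\,\E_{q,q+1}(MT^q)\,\varphi(s)\,\E_q(s),\quad s\in I.
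\]
In particular, \eqref{P} is Mittag-Leffler-Hyers-Ulam stable in the sense of \cite{Wu}, and Mittag-Leffler-Hyers-Ulam-Rassias stable for nondecreasing $\varphi$.
\end{corollary}

\begin{proof}
Use \eqref{pre} with $c=0$. The kernel of $\cR_M$ is nonnegative, so $(\cR_M1)(s)=s^q\E_{q,q+1}(Ms^q)$ is nondecreasing and $\cR_M\varphi\le\varphi\,\cR_M1$ for nondecreasing $\varphi$. Finally, $\E_q(s)\ge1$.
\end{proof}

\section{Applications}

\subsection{A time-dependent multi-agent optimization problem}

We consider the model of \cite[Section 5.1]{Wu}. Agent $j\in\{1,\dots,n\}$ has a real state $x_j$ and a real strategy $u_j$, and $u_{-j}$ denotes the strategies of the others. The states obey
\begin{equation}\label{agent}
\Dq x_j(s)=f_j(s,x_j(s))+g_j(s,x_j(s),u_j(s)),\qquad x_j(0)=x_{0j}+\frac{a_j}{T}\int_0^Tx_j(\zeta)\,d\zeta .
\end{equation}
The cost $\Theta_j(x,u_j,u_{-j})$ is convex and continuously differentiable in $u_j$. An equilibrium is a continuous pair $(x,u)$ satisfying \eqref{agent} such that, for all $s$ and $j$, $u_j(s)$ minimizes $\Theta_j(x(s),\cdot,u_{-j}(s))$ over a nonempty closed interval $K_j(u_{-j}(s))$. Put $f=(f_j)_j$, $g=(g_j)_j$, $G=(\partial_{u_j}\Theta_j)_j$ and $K(u)=\prod_jK_j(u_{-j})$.

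\begin{theorem}\label{MAOP}
Let these data satisfy (H$_1$)--(H$_4$) with $l_K<\theta$, and let $a=\max_j|a_j|$. If $a\,\E_{q,2}(MT^q)<1$, then there is exactly one equilibrium, and it satisfies \eqref{HU}.
\end{theorem}

\begin{proof}
By convexity, each minimization is equivalent to its first-order condition. Since $K(u)$ is a product, these $n$ conditions together are equivalent to \eqref{QVI}. Hypothesis (H$_5$) holds with $\Psi(y)=\frac aT\int_0^T|y(s)|ds$, and termwise integration gives $\Psi(e_M)=a\,\E_{q,2}(MT^q)$. Apply Theorems \ref{main} and \ref{stab}.
\end{proof}

\subsection{A time-dependent price control problem}

In the model of \cite[Section 5.2]{Wu}, $u\in\R^m$ is a vector of prices and $x\in\R^n$ is an external factor. The factor obeys the differential equation in \eqref{P}, with
\[
x(0)=x_0+\sum_{i=1}^k\iota_ix(t_i),\qquad t_i\in I.
\]
Let $G=S-D$ be supply minus demand, and let $K(x,u)=\prod_{j=1}^m[a_j(x,u),b_j(x,u)]$, where $a_j\le b_j$. A market equilibrium is a solution of the resulting system \eqref{P}. In \cite{Wu} the price ranges have fixed widths and do not depend on $x$. We assume only that both functions $c=a_j$ and $c=b_j$ satisfy
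\[
|c(x,u)-c(x',u')|\le r_j\|x-x'\|+l_j\|u-u'\|,\qquad j=1,\dots,m.
\]

\begin{theorem}\label{PCP}
Let (H$_1$), (H$_3$) and (H$_4$) hold, and put $m_K=(\sum_jr_j^2)^{1/2}$ and $l_K=(\sum_jl_j^2)^{1/2}$. If
\[
l_K<\theta\qquad\text{and}\qquad\sum_{i=1}^k|\iota_i|\,\E_q(Mt_i^q)<1,
\]
then there is exactly one market equilibrium, and it satisfies \eqref{HU}.
\end{theorem}

\begin{proof}
The $j$-th coordinate of $P_{K(x,u)}[\varpi]$ is $\min\{b_j(x,u),\max\{a_j(x,u),\varpi_j\}\}$. It changes by at most $r_j\|x-x'\|+l_j\|u-u'\|$ when $(x,u)$ is replaced by $(x',u')$. Minkowski's inequality then gives (H$_2$). Hypothesis (H$_5$) holds with $\Psi(y)=\sum_i|\iota_i||y(t_i)|$. Apply Theorems \ref{main} and \ref{stab}.
\end{proof}

\begin{remark}
If $M\le0$, then $0\le e_M\le1$, so the conditions $\max_j|a_j|<1$ and $\sum_i|\iota_i|<1$ used in \cite[Section 5]{Wu} are sufficient. For $M>0$ they need not be. This is shown by the example in Remark \ref{cmp2}, and by its variant with $x(0)=1+e^{-1}x(1/2)$.
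\end{remark}

\section{Conclusions}

We have shown that the two inequalities \eqref{cond} characterize the constants for which every NFDQVI satisfying (H$_1$)--(H$_5$) is uniquely solvable. When $\eta_G\le l_G$, the extremal operators are linear and strongly monotone. Thus weakening strong monotonicity to strong pseudomonotonicity on each constraint set changes neither the solvability threshold nor the best Lipschitz and Hyers-Ulam constants.

The necessity statements concern the whole class, and an individual system may well be solvable when \eqref{cond} fails. It would be interesting to know whether the larger threshold of \cite{Wa} for convex potentials has a counterpart for pseudoconvex potentials and general constraint maps.

\end{document}
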